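\documentclass[a4paper,10pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{xspace}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\SATF}{{\normalfont SAT/Flip}\xspace}
\newcommand{\LSATF}{{\normalfont LSAT/Flip}\xspace}
\newcommand{\KMS}{{\normalfont DKM/Swap}\xspace}
\newcommand{\MUFLS}{{\normalfont MUFL/Swap}\xspace}
\newcommand{\pkm}{\phi_{KM}}
\newcommand{\pfl}{\phi_{FL}}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\nxt}{next}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

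\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE \textbf{Single-Swap for Unweighted Metric Facility Location with Distances from a Geometric Progression: A Threshold at the Golden Ratio}\par}
\bigskip

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Brauer \cite{brauer17b} proved that single-swap is tightly PLS-complete for unweighted metric facility location and discrete $K$-Means, by storing clause weights in the low-order digits of the distances.
We study how coarse the distances can be.
Suppose that all nonzero distances of an unweighted metric facility location instance on $n$ points are powers of a fixed rational $\beta>1$, and that opening costs may differ between facilities.
If $\beta$ is below the golden ratio, then single-swap is tightly PLS-complete.
If $\beta$ is above it, then a local optimum can be reached from every solution by $O(n^4)$ efficiently computable steps.
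Hardness also holds if all distances and opening costs are Fibonacci numbers, or floating-point numbers with two significant bits.
In contrast, for unweighted discrete $K$-Means and for unweighted metric facility location with uniform opening costs, greedy single-swap stops after $2^b n^{O(1)}$ steps if the (squared) distances have $b$ significant bits.
\end{abstract}

\section{Introduction}

Single-swap is the basic local search heuristic for metric facility location and discrete $K$-Means.
Its local optima are constant factor approximations \cite{arya04,kanungo04}, but they are hard to find.
Brauer showed that the heuristic is tightly PLS-complete, first for weighted clients \cite{brauer17a} and then for unweighted clients \cite{brauer17b}.
A similar result is now known for the Hartigan--Wong method \cite{manthey24}.

The second of Brauer's reductions still carries the weights, only in a different place.
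A clause of weight $w$ becomes a client at distance $1+w/W$ from its literals, for a huge number $W$, so the search is driven by exponentially small differences between almost equal distances.
This leaves open what happens if there are neither weights nor such fine differences, for example if the distances are floating-point numbers with a short mantissa.
The usual pseudo-polynomial bound gives no answer, because the exponents may still vary widely.

We show that for facility location the answer is governed by the Fibonacci recurrence.
Let the distances come from a geometrically growing sequence $s_1<s_2<\dots$, and allow non-uniform opening costs.
If $s_{m+1}\leq s_m+s_{m-1}$ for all $m$, then single-swap is tightly PLS-complete on unweighted instances (see Definition~\ref{def:scale} for the sequences we admit).
If $s_{m+1}>s_m+s_{m-1}$ for all $m$, then a suitable choice of improving steps reaches a local optimum in polynomial time.
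For powers of a fixed base the threshold is thus the golden ratio, and for floating-point numbers it lies between one and two significant bits.
If only the distances between clients and facilities are restricted, then the critical base is $2$.
We also prove that the two settings of \cite{brauer17b}, uniform opening costs and $K$-Means, admit no such strengthening.
There, greedy single-swap is polynomial whenever the distances have $O(\log n)$ significant bits.

Restricted numbers have been considered for other local search problems.
Ganian et al.\ \cite{ganian26} give algorithms parameterized by the number of distinct weights, which is unbounded in our setting.
Scheder and Tantow \cite{scheder25}, building on Krentel \cite{krentel90}, show that flipping in \textsc{Max 4-Sat} is PLS-complete when the weights are distinct powers of two.
Their result does not control which weights meet at a variable, and in a metric space this is the main obstacle.
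A light clause forces its literals to be close together, and then a distant heavy clause cannot tell them apart with few digits.
Most of the work in our hardness proof therefore goes into a PLS-complete satisfiability problem in which every variable occurs at only two consecutive orders of magnitude.

\section{Preliminaries and Notation}

An instance of \textsc{Metric Uncapacitated Facility Location} (MUFL) consists of nonempty finite sets $C$ of clients and $F$ of facilities, a metric $d$ on $C\cup F$, and opening costs $f(o)\geq 0$ for $o\in F$.
With $d(c,O)=\min_{o\in O}d(c,o)$, the cost of a nonempty set $O\subseteq F$ is
\[ \pfl(O)=\sum_{c\in C}d(c,O)+\sum_{o\in O}f(o)\ . \]
An instance of \textsc{Discrete $K$-Means} (DKM) consists of a finite set $C\subset\R^D$ and a number $K$.
Here we write $F=C$ and $d(p,q)=\norm{p-q}^2$, and a set $O\subseteq C$ of $K$ centers costs $\pkm(O)=\sum_{c\in C}d(c,O)$.
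All distances and opening costs are rational, clients have no weights, and $n=\abs{C\cup F}$.

Two sets $O$ and $O'$ are \emph{neighbours} if $\abs{O\setminus O'}\leq 1$ and $\abs{O'\setminus O}\leq 1$.
This defines the PLS problems \MUFLS and \KMS.
\emph{Greedy} single-swap moves to a cheapest neighbour as long as this lowers the cost.
A number has \emph{$b$ significant bits} if it equals $a2^e$ for integers $0\leq a<2^b$ and $e$.

In \SATF we are given a set $B$ of clauses with two literals each, and positive integer weights $w$.
We maximize the weight $w(B,T)$ of the clauses satisfied by an assignment $T$, and a step flips one variable.

A PLS-reduction \cite{johnson88} is a pair of polynomial-time maps $(\Phi,\Psi)$, where $\Phi$ maps instances to instances, and $\Psi$ maps solutions of $\Phi(I)$ to solutions of $I$ and local optima to local optima.
To show that it is \emph{tight} in the sense of \cite{schaeffer91}, it suffices to give a set $\cR$ of solutions of $\Phi(I)$ with the following properties.
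\begin{enumerate}
\item[(T1)] Every local optimum lies in $\cR$.
\item[(T2)] For every solution of $I$, a preimage in $\cR$ can be computed in polynomial time.
\item[(T3)] Every improving step that starts in $\cR$ ends in $\cR$, and $\Psi$ maps it to an improving step or to no change.
\end{enumerate}
These properties are preserved when reductions are composed.

\begin{theorem}[\cite{schaeffer91}]\label{thm:sy}
\SATF is PLS-complete.
It has instances and initial solutions from which every improving sequence to a local optimum is exponentially long, and computing the local optimum reached from a given solution is PSPACE-complete.
The same holds for every PLS problem to which \SATF has a tight reduction.
\end{theorem}

Here, exponential means $2^{\ell^{\Omega(1)}}$ for input length $\ell$.
We call such problems \emph{tightly PLS-complete}.

\begin{definition}\label{def:scale}
A \emph{scale} is a sequence $s_1,s_2,\dots$ of positive rationals such that $s_m$ is computable in time polynomial in $m$ and, for some rational constant $\eta>0$,
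\[ (1+\eta)s_m\leq s_{m+1}\leq 2s_m \qquad\text{for all } m\ . \]
Its \emph{gaps} are $g_m=s_{m+1}-s_m$, so $\eta s_m\leq g_m\leq s_m$.
\end{definition}

For a fixed scale we define \textsc{Layered Sat} (LSAT).
An instance is a list of nonempty clauses of any length, in which repetitions are allowed and written out.
Every clause $c$ and every variable $x$ has a \emph{layer} $\lambda(c),\lambda(x)\in\{1,2,\dots\}$, given in unary, such that
\[ \lambda(c)\in\{\lambda(x),\lambda(x)+1\}\qquad\text{whenever $x$ occurs in $c$.} \]
We minimize $\chi(T)$, the sum of $g_{\lambda(c)}$ over all clauses $c$ that the assignment $T$ violates.
With single flips as steps, this is the PLS problem \LSATF.

\section{Facility Location}

Our main result is the following threshold.

\begin{theorem}\label{thm:main}
Fix a rational $\beta>1$, and consider the unweighted MUFL instances in which all nonzero distances are integer powers of $\beta$.
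\begin{enumerate}
\item[(a)] If $\beta<(1+\sqrt5)/2$, then \MUFLS is tightly PLS-complete on these instances, even if the (non-uniform) opening costs are powers of $\beta$ as well.
\item[(b)] If $\beta>(1+\sqrt5)/2$, then for any opening costs and any initial solution, a sequence of $O(n^4)$ improving steps to a local optimum can be computed in polynomial time.
\end{enumerate}
If only the nonzero client--facility distances have to be powers of $\beta$, then (a) holds for $\beta\leq 2$ and (b) holds for $\beta>2$.
\end{theorem}

We treat both variants at once, using a parameter $\kappa\in\{1,2\}$.
The \emph{restricted distances} of an instance are all nonzero distances if $\kappa=1$, and the nonzero client--facility distances if $\kappa=2$.

\begin{proposition}\label{prop:hard}
Fix a scale with $s_{m+1}\leq s_m+\kappa s_{m-1}$ for all $m\geq2$.
There is a tight PLS-reduction from \SATF to unweighted \MUFLS in which all restricted distances and all opening costs belong to the scale.
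\end{proposition}

\begin{proposition}\label{prop:easy}
Let $t_1<\dots<t_J$ be the restricted distances of an unweighted MUFL instance, and let $t_0=0$.
Suppose that $t_{m+1}>t_m+\kappa t_{m-1}$ for $1\leq m<J$.
Then from any solution, a sequence of $O(n^4)$ improving steps to a local optimum can be computed in polynomial time.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The positive root of $\beta^2=\beta+\kappa$ is $(1+\sqrt5)/2$ for $\kappa=1$ and $2$ for $\kappa=2$.
If $\beta^2\leq\beta+\kappa$, apply Proposition~\ref{prop:hard} with $s_m=\beta^m$.
Otherwise $t_m+\kappa t_{m-1}\leq(1+\kappa/\beta)t_m<\beta t_m\leq t_{m+1}$, and Proposition~\ref{prop:easy} applies.
\end{proof}

\begin{corollary}\label{cor:bits}
Unweighted \MUFLS is tightly PLS-complete if all distances and opening costs are Fibonacci numbers, and also if they all have two significant bits.
If all distances have one significant bit, then a local optimum can be found in polynomial time.
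\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:hard} with the scales $1,2,3,5,8,\dots$ and $2,3,4,6,8,12,\dots$, and Theorem~\ref{thm:main}(b) with $\beta=2$.
\end{proof}

In Section~\ref{sec:lsat} we reduce \SATF tightly to \LSATF, for every scale.
For Proposition~\ref{prop:hard} it thus suffices to reduce from \LSATF, which we do next.
The use of literals as facilities and clauses as clients, and the notion of a reasonable solution, are taken from \cite{brauer17a,brauer17b}.
Proposition~\ref{prop:easy} is proved in Section~\ref{subsec:easy}.

\subsection{Construction of $\Phi$ and $\Psi$}

Consider an LSAT instance with $M\geq1$ clauses.
For every variable $x$ we add $\lfloor 4M/\eta\rfloor+1$ copies of the clause $x\vee\bar x$ in layer $\lambda(x)$, called the \emph{guards} of $x$.
They do not affect $\chi$.
Let $C$ contain a separate point for every entry of the resulting list of clauses.
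Let $F$ be the set of literals, each in the layer of its variable.

Two points are \emph{adjacent} if one is a clause and the other is a literal of this clause.
For $p\neq q$ and $m=\max\{\lambda(p),\lambda(q)\}$ we define
\[ d(p,q)=\begin{cases} s_m & \text{if $p$ and $q$ are adjacent,}\\ s_{m+1} & \text{otherwise.}\end{cases} \]
The opening cost $f(x)=f(\bar x)$ is the least member of the scale that exceeds $2Ms_{\lambda(x)}$.
Hence
\begin{equation}\label{eq:opening}
2Ms_{\lambda(x)}<f(x)\leq 4Ms_{\lambda(x)}\ .
\end{equation}

\begin{lemma}\label{lem:metric}
If $\kappa=1$, then $d$ is a metric.
If $\kappa=2$, then the shortest-path metric of the complete bipartite graph between $C$ and $F$ with edge lengths $d$ agrees with $d$ on $C\times F$.
\end{lemma}

\begin{proof}
Let $p\neq q$ and $m=\lambda(p)\geq\lambda(q)$, so that $d(p,q)\leq s_{m+1}$.
Consider a path $p=p_0,p_1,p_2,\dots$ to $q$ that has two edges if $\kappa=1$, and that has at least three edges and alternates between $C$ and $F$ if $\kappa=2$.
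We show that its length is at least $s_{m+1}$.

This is clear unless $p_0$ and $p_1$ are adjacent and $d(p_0,p_1)=s_m$.
Since $2s_m\geq s_{m+1}$, we may also assume $d(p_1,p_2)<s_m$.
Then $\lambda(p_1)=m-1$, so $p_1$ is a literal of $p_0$, and $p_2$ is a clause of layer $m-1$ that contains $p_1$.
Every edge at $p_2$ therefore has length at least $s_{m-1}$.
The path has length at least $s_m+\kappa s_{m-1}\geq s_{m+1}$.
\end{proof}

The map $\Phi$ returns $C$, $F$, $f$ and the metric of Lemma~\ref{lem:metric}.
The map $\Psi$ sends $O$ to the assignment $T_O$ in which $x$ is true exactly if $x\in O$.

\subsection{$(\Phi,\Psi)$ is a Tight PLS-reduction}

\begin{definition}
A solution is \emph{reasonable} if it contains exactly one literal of every variable.
\end{definition}

\begin{lemma}\label{lem:cost}
Every reasonable $O$ satisfies $\pfl(O)=\sum_x f(x)+\sum_{c\in C}s_{\lambda(c)}+\chi(T_O)$.
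\end{lemma}

\begin{proof}
A clause $c$ has distance $s_{\lambda(c)}$ from its literals and distance at least $s_{\lambda(c)+1}$ from all other facilities.
If $c$ is violated, then the negation of one of its literals is open and has distance exactly $s_{\lambda(c)+1}=s_{\lambda(c)}+g_{\lambda(c)}$.
\end{proof}

\begin{lemma}\label{lem:repair}
If both literals of a variable $x$ are open, then closing either of them lowers the cost.
If neither is open, then opening either of them lowers the cost.
\end{lemma}

\begin{proof}
A client that is strictly closer to one literal of $x$ than to the other is one of the $M$ original clauses $c$, and $x$ occurs in it.
The two distances differ by $g_{\lambda(c)}\leq s_{\lambda(c)}\leq 2s_{\lambda(x)}$.
So the first move raises the service cost by at most $2Ms_{\lambda(x)}$, which is less than $f(x)$ by \eqref{eq:opening}.

In the second move, every guard of $x$ saves at least $g_{\lambda(x)}\geq\eta s_{\lambda(x)}$.
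Together they save more than $4Ms_{\lambda(x)}\geq f(x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $\cR$ be the set of reasonable solutions.
It contains all local optima by Lemma~\ref{lem:repair}.
On $\cR$, the map $\Psi$ is a bijection to the assignments under which neighbours correspond to flips, and it preserves cost differences by Lemma~\ref{lem:cost}.
Hence it maps local optima to local optima, and (T1) and (T2) hold.

A neighbour $O'\notin\cR$ of $O\in\cR$ arises by closing the only open literal of a variable, by opening a second literal of a variable, or by doing both at different variables.
By Lemma~\ref{lem:repair}, undoing these changes one at a time lowers the cost.
So the step from $O$ to $O'$ is not improving, and (T3) follows.
Composing with the reduction of Proposition~\ref{prop:lsat} below completes the proof.
\end{proof}

\subsection{Short Improving Sequences above the Threshold}\label{subsec:easy}

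We first bound the number of steps for costs that consist of an arbitrary linear part and a small integer part.
The proof uses the standard observation, familiar from timed automata \cite{alur94}, that only the order of the fractional parts matters.

\begin{lemma}\label{lem:steps}
Let $\rho$ be a real function on a set of $r$ elements, and let $g>0$.
Let $O_0,O_1,\dots$ be subsets such that consecutive ones are neighbours, and let $h_0,h_1,\dots$ be integers from an interval of length $\Lambda$.
If $\sum_{o\in O_i}\rho(o)+gh_i$ is strictly decreasing in $i$, then the sequence has length $O(r^3(\Lambda+1))$.
\end{lemma}

\begin{proof}
Rescale so that $g=1$, and add a dummy element with $\rho=0$ to represent a missing half of a swap.
The decrease in each step is then an inequality $\rho(o)-\rho(o')>j$ with an integer $\abs{j}\leq\Lambda$.
We change $\rho$ twice, preserving all inequalities of this form.

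First, sort the $r+1$ values.
Wherever two consecutive values differ by more than $\Lambda+2$, subtract from all values above the gap the integer that brings the gap into $(\Lambda+1,\Lambda+2]$.
Then shift all values so that the dummy has value $0$ again.
Now $\abs{\rho}\leq r(\Lambda+2)$.

Second, replace each fractional part by $i/(r+1)$, where $i$ is the number of distinct smaller fractional parts.
This keeps the integer parts and the order of the fractional parts, which together decide our inequalities.
The dummy keeps the value $0$.

The decreasing quantity is now a multiple of $1/(r+1)$ in an interval of length $O(r^2(\Lambda+1))$.
\end{proof}

Now consider an instance as in Proposition~\ref{prop:easy}.
For $c\in C$ and $0\leq m\leq J$, define the \emph{ball} $U(c,m)=\{o\in F: d(c,o)\leq t_m\}$.
Balls of the same radius may overlap arbitrarily, but balls of different radii are nested or disjoint.

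\begin{lemma}\label{lem:nested}
If $m'<m$ and $U(c',m')$ meets $U(c,m)$, then $U(c',m')\subseteq U(c,m)$.
\end{lemma}

\begin{proof}
As $U(c,J)=F$, we may assume $m<J$.
Let $o$ lie in both balls, and let $o'\in U(c',m')$.
If $\kappa=2$, then the path $c,o,c',o'$ gives $d(c,o')\leq t_m+2t_{m-1}<t_{m+1}$.
If $\kappa=1$, then $d(c,c')\leq t_m+t_{m-1}<t_{m+1}$, so $d(c,c')\leq t_m$, and therefore $d(c,o')\leq t_m+t_{m-1}<t_{m+1}$.
In both cases we conclude $d(c,o')\leq t_m$.
\end{proof}

For $0\leq m\leq J+1$, let $\cP_m$ be the partition of $F$ into the connected components of the hypergraph formed by the balls $U(c,m')$ with $m'<m$.
Then $\cP_0$ consists of singletons and $\cP_{J+1}=\{F\}$.
Every nonempty ball $U(c,m)$ lies in one class of $\cP_{m+1}$, and by Lemma~\ref{lem:nested} it is a union of classes of $\cP_m$.
We regard the classes as nodes of a tree: the children of $Y\in\cP_{m+1}$ are the classes of $\cP_m$ contained in $Y$.
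Equal classes of different partitions are different nodes.

Put $t_{J+1}=t_J+1$.
For $X\in\cP_m$ and $O\subseteq X$, let
\[ \psi_X(O)=\sum_{o\in O}f(o)-\sum_{m'<m}(t_{m'+1}-t_{m'})\cdot\abs{\{c\in C: O\text{ meets }U(c,m')\}}\ . \]
At the root, telescoping gives $\pfl(O)=\abs{C}t_{J+1}+\psi_F(O)$.
Let $Y\in\cP_{m+1}$ have the children $X_1,\dots,X_r$, and write $I(O)=\{i: O\cap X_i\neq\emptyset\}$.
Let $\nu(I)\in\{0,\dots,n\}$ be the number of clients $c$ for which $U(c,m)$ contains some $X_i$ with $i\in I$.
The two facts about balls yield
\begin{equation}\label{eq:tree}
\psi_Y(O\cap Y)=\sum_{i=1}^r\psi_{X_i}(O\cap X_i)-(t_{m+1}-t_m)\,\nu(I(O))\ .
\end{equation}

A step is \emph{inside} a node $X$ if it changes only facilities of $X$, and $X$ contains an open facility before and after the step.
Applying \eqref{eq:tree} to the ancestors of $X$ shows that such a step changes $\pfl$ and $\psi_X$ by the same amount.
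We call $X$ \emph{settled} if it contains an open facility and no step inside $X$ is improving.
This depends only on $O\cap X$.

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
We describe a recursive procedure that settles a node $Y$ containing an open facility, using improving steps inside $Y$.
Applied to the root, it reaches a local optimum.
For a leaf there is nothing to do.
Otherwise, for every child $X_i$ let $\rho(i)=\min_{o\in X_i}\psi_{X_i}(\{o\})$, and choose a minimizer $o_i$ as its \emph{representative}.
\begin{enumerate}
\item Recursively settle every child $X_i$ that contains an open facility and has not been treated before.
If this leaves at least two open facilities in $X_i$, declare $X_i$ \emph{frozen}.
If it leaves exactly one, then this facility attains $\rho(i)$, and we make it the representative.
\item If some improving step inside $Y$ opens or closes only representatives of children that are not frozen, perform it and go to 1. Otherwise stop.
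\end{enumerate}
Whenever instruction 2 is reached, a child that is not frozen has no open facility except possibly its representative.
Moreover, every child with an open facility is settled, because it has the same open facilities as at the end of its treatment.

We claim that $Y$ is settled when the procedure stops.
Suppose that a step from $O$ to $O'$ inside $Y$ is improving.
Define $O''$ to agree with $O$ outside $Y$, and let
\[ O''\cap X_i=\begin{cases} O\cap X_i & \text{if } i\in I(O')\cap I(O),\\ \{o_i\} & \text{if } i\in I(O')\setminus I(O),\\ \emptyset & \text{if } i\notin I(O').\end{cases} \]
Then $\psi_{X_i}(O''\cap X_i)\leq\psi_{X_i}(O'\cap X_i)$ for all $i$.
In the first case this holds because $X_i$ is settled, and in the second because $O'\cap X_i$ is a singleton.
Since $I(O'')=I(O')$, equation \eqref{eq:tree} gives $\pfl(O'')\leq\pfl(O')<\pfl(O)$.
At most one index enters $I$ and at most one leaves it.
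The corresponding children contain at most one facility of $O$, so they are not frozen.
Hence instruction 2 could move from $O$ to $O''$, a contradiction.

It remains to count the steps.
Instruction 1 does not change $I=I(O)$.
A step in instruction 2 changes $\pfl$ by the same amount as $\sum_{i\in I}\rho(i)-(t_{m+1}-t_m)\nu(I)$.
By Lemma~\ref{lem:steps} there are $O(r^3n)$ such steps, and there are none if $r=1$.
Every node is treated at most once, and the nodes with at least two children have fewer than $2n$ children altogether.
So the total is $O(n^4)$.
The tree has polynomial size, hence the procedure runs in polynomial time.
\end{proof}

Proposition~\ref{prop:easy} concerns local optima, and it needs unweighted clients.
To see this, apply $\Phi$ with the Fibonacci scale to an unweighted \textsc{Max 2-Sat} instance placed entirely in layer $1$.
All nonzero distances are $1$ or $2$, so Proposition~\ref{prop:easy} applies, although finding a global optimum is NP-hard.
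If client weights may stand for copies of a clause, then the same construction is a tight reduction from \SATF.

\section{Layered Satisfiability}\label{sec:lsat}

We now supply the missing part of Proposition~\ref{prop:hard}.

\begin{proposition}\label{prop:lsat}
For every scale there is a tight PLS-reduction from \SATF to \LSATF.
\end{proposition}

We run the given local search in the lowest layer and count its steps with a counter that extends through all layers.
Each increment and each carry lowers the cost a little.
A plain counter would create false local optima, namely those in which it is full.
To exclude them, every position of the counter stores an assignment whose weight is at least the number represented from this position upwards.

The counter uses the redundant digits $0,1,2$, as in \cite{clancy77}.
Certifying the leading digits of a value by a witness resembles the binary search arguments that connect PLS with bounded arithmetic \cite{buss94}.
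To carry out updates by single flips, we adapt Krentel's technique of switching between two copies \cite{krentel90}.

\subsection{A Counter with Witnesses}

Let $(B,w)$ be an instance of \SATF with total weight $W\geq1$.
If $T$ is not locally optimal, let $\nxt(T)$ result from the first improving flip.

For $k\geq0$ put $\lambda_k=1+\lfloor k/2\rfloor$, and let $u_k$ be the largest power of two not exceeding $s_{\lambda_k}/s_1$.
Then $u_0=1$ and $u_{k+1}\in\{u_k,2u_k\}$.
Let $L$ be the least index with $u_L>W$.
As the scale grows geometrically, $L=O(1+\log W)$.
Put $\delta=1/(2L+1)$.

Let $\omega_k$ be the least integer multiple of $g_{\lambda_k}$ that is at least $(4k+4)s_1u_k$.
Since $\eta s_1u_k\leq g_{\lambda_k}<2s_1u_k$, we have
\begin{equation}\label{eq:omega}
4k+4\leq\frac{\omega_k}{s_1u_k}<4k+6
\qquad\text{and}\qquad
\frac{\omega_k}{g_{\lambda_k}}<\frac{4k+6}{\eta}\ .
\end{equation}
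For $1\leq k<L$ this implies
\begin{equation}\label{eq:carry}
\omega_{k-1}<\omega_k<5\omega_{k-1}
\qquad\text{and}\qquad
\omega_k-\frac{u_k}{u_{k-1}}\,\omega_{k-1}>2s_1u_k>\delta\omega_k\ .
\end{equation}

We use the standard fact that sums of polynomially many binary numbers, comparisons, conjunctions and disjunctions have circuits of fan-in two and logarithmic depth, which can be constructed in polynomial time \cite{vollmer99}.
Integers are written in two's complement, with a common length that suffices for absolute values up to $4u_L$.

For $0\leq k\leq L$ fix a circuit of logarithmic depth that reads an assignment $T$ and an integer $v$.
It computes $v-u_k$ and $v-2u_k$, and it tests whether
\[ 0\leq v\leq w(B,T)\qquad\text{and}\qquad u_k\text{ divides }v\ . \]
If the test succeeds, let $\rec_k(T,v)$ be the string consisting of $T$, $v$ and the values of all gates, with every bit written twice.
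We call these strings the \emph{records} of level $k$.
Flipping one bit of a record never gives a record.

A \emph{state} $y$ has a register $y_k$ for every level $0\leq k<L$.
The register consists of a switch, which is \emph{on} or \emph{off}, and an arbitrary string $z_k$ of the length of a record of level $k$.
We write $T_k$ and $v_k$ for the contents of the (first) fields of $z_k$ that are meant for $T$ and $v$.
In addition there is a constant register $y_L$, which is on and holds $z_L=\rec_L(T_L,0)$ for some fixed $T_L$.

Level $k<L$ is \emph{linked} if $z_k$ and $z_{k+1}$ are records of their levels and $v_k-v_{k+1}\in\{0,u_k,2u_k\}$.
Its \emph{digit} is
\[ \Delta_k=\bigl(\lfloor v_k/u_k\rfloor-\lfloor v_{k+1}/u_k\rfloor\bigr)\bmod 4\ . \]
The digit depends on only four bits of the state, and for a linked level it equals $(v_k-v_{k+1})/u_k$.
There is a set $A_k$ of polynomially many clauses over $z_k$ and $z_{k+1}$ that is satisfied exactly if level $k$ is linked.
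It says that the two copies of each bit agree, that all gates are evaluated correctly, that both tests succeed, that $\Delta_k\neq3$, and that $\Delta_k=j$ implies the bitwise equality of $v_k-ju_k$ and $v_{k+1}$ for $j=0,1,2$.

A level $k<L$ that is on is called \emph{orphaned} if level $k+1$ is off.
If both levels are on, then level $k$ is \emph{good} if it is linked, and \emph{broken} otherwise.
A state is \emph{good} if all its levels are good.
The \emph{energy} of a state is $E(y)=\sum_{k<L}\omega_ke_k$, where
\[ e_k=\begin{cases}
3 & \text{if level $k$ is off,}\\
4k+4 & \text{if level $k$ is orphaned,}\\
\max\{2-\Delta_k,0\}+(4k+4)\cdot\#\{\text{violated clauses of }A_k\} & \text{otherwise.}
\end{cases} \]
Note that $e_k$ depends only on $y_k$ and $y_{k+1}$.

An \emph{update} of level $k$ changes $y_k$ by one of the following mutually exclusive rules.
\begin{enumerate}
\item[(U1)] If level $k$ is orphaned or broken, switch it off.
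\item[(U2)] Suppose that level $k$ is off, that level $k+1$ is on and holds a record, and that $k=0$ or level $k-1$ is off. Switch level $k$ on and set $z_k=\rec_k(T_{k+1},v_{k+1})$.
\item[(U3)] Suppose that $k\geq1$, that levels $k$ and $k-1$ are good, and that $\Delta_k\leq1$ and $\Delta_{k-1}=2$. Set $z_k=\rec_k(T_{k-1},v_k+u_k)$.
\item[(U4)] Suppose that $k=0$, that level $0$ is good, that $\Delta_0\leq1$, and that $T_0$ is not locally optimal. Set $z_0=\rec_0(\nxt(T_0),v_0+1)$.
\end{enumerate}
These records exist.
For (U2) note that $u_k$ divides $u_{k+1}$.
For (U3) we have $v_k+u_k\leq v_k+2u_{k-1}=v_{k-1}\leq w(B,T_{k-1})$.
For (U4) we use that the weights are integers.

\begin{lemma}\label{lem:counter}
The following statements hold.
\begin{enumerate}
\item[(i)] In any state, an update of level $k$ lowers $E$ by at least $\delta\omega_k$.
\item[(ii)] If no update applies, then the state is good and $T_0$ is locally optimal.
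\item[(iii)] An update of a good state gives a good state. It either keeps $T_0$ or replaces it by $\nxt(T_0)$.
\item[(iv)] In a good state, flipping one bit of $y_k$ raises $E$ by at least $\omega_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
A change of $y_k$ affects only $e_k$ and, if $k\geq 1$, $e_{k-1}$.
Rule (U1) lowers $e_k$ by at least $4k+1$ and raises $e_{k-1}$ by at most $4k$, so it gains at least $\omega_k$.
Rule (U2) lowers $e_k$ from $3$ to $2$ and keeps $e_{k-1}$.
Rules (U3) and (U4) keep level $k$ good and lower $e_k$ by $1$.
After (U3) we have $v_{k-1}-v_k=2u_{k-1}-u_k\in\{0,u_{k-1}\}$, so level $k-1$ stays good and $e_{k-1}$ rises by $u_k/u_{k-1}$.
With \eqref{eq:carry} this proves (i).
It also proves (iii), as only (U3) and (U4) can apply to a good state.

For (ii), no level is orphaned or broken, because of (U1).
If some level were off, then (U2) would apply to the highest such level.
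So the state is good.
Suppose that $T_0$ is not locally optimal.
Then $\Delta_0=2$ because of (U4), and inductively $\Delta_k=2$ for all $k<L$ because of (U3).
This gives $w(B,T_{L-1})\geq v_{L-1}=2u_{L-1}\geq u_L>W$, which is impossible.

For (iv), all $e_j$ are at most $2$ before the flip.
Afterwards level $k$ is off or broken, so $e_k\geq3$.
If $k\geq1$, then level $k-1$ is orphaned or broken, so $e_{k-1}\geq4$.
\end{proof}

\subsection{Construction of $\Phi$ and $\Psi$}

Let $S_k(y_{k-1},y_k,y_{k+1})$ be the register $y_k$ after an update of level $k$, or $y_k$ itself if no rule applies.
(Here and below, terms that refer to nonexistent levels are omitted.)
The function $S_k$ consists of a constant number of stages of sums, comparisons, conjunctions and disjunctions, so it has logarithmic depth.
Unfolding the circuit gives a \emph{formula} of polynomial size for every output bit.
That is, the output gate feeds no gate, and every other gate feeds exactly one.

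For every level $k<L$ we introduce the following variables:
two copies $y_k^0$ and $y_k^1$ of the register, two bits $a_k$ and $a_k'$, and one variable for every non-output gate in the formulas for $S_k$.
The copy $y_k^{a_k}$ is \emph{active}.
An assignment \emph{represents} the state $y$ formed by the active copies, and $\Psi$ maps it to the assignment $T_0$ of this state.
Level $k$ is \emph{pending} if $a_k\neq a_k'$, and $P_k\in\{0,1\}$ indicates whether this is the case.

We let the formulas for $S_k$ read $y_k^{a_k'}$ and the active copies of levels $k-1$ and $k+1$.
The bits of $y_k^{1-a_k'}$ serve as the variables of the output gates.
A gate is \emph{wrong} if its variable differs from the result of applying the gate to the current values of its inputs.
Its \emph{multiplicity} is the number of gates on the path from it to the output, counting both ends.
Let $G_k$ be the total multiplicity of the wrong gates of level $k$.
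Then $G_k$ does not depend on $a_k$, and
\begin{equation}\label{eq:gates}
G_k=0\quad\Longrightarrow\quad y_k^{1-a_k'}=S_k\bigl(y_{k-1},y_k^{a_k'},y_{k+1}\bigr)\ .
\end{equation}

Choose polynomially bounded positive integers $\Gamma$, $H$ and $Z$, in this order, such that for all assignments and all $k$,
\[ G_k\leq\Gamma\ ,\qquad H=10\Gamma/\delta\ ,\qquad He_k+3\Gamma\leq Z\ . \]
The cost of an assignment is
\begin{equation}\label{eq:chi}
\chi=\sum_{k<L}\omega_k\bigl(He_k+G_k+2\Gamma P_k+32Z\,P_kG_k\bigr)\ ,
\end{equation}
where $e_k$ is evaluated in the represented state.

\begin{lemma}\label{lem:layered}
Up to an additive constant, \eqref{eq:chi} is the cost function of an LSAT instance $\Phi(B,w)$ that can be computed in polynomial time.
\end{lemma}

\begin{proof}
The violation of a clause is a conjunction of literals.
By its definition, $e_k$ is a sum of polynomially many conjunctions over $y_k$ and $y_{k+1}$.
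To select the active copies, we repeat each conjunction for each value of $(a_k,a_{k+1})$ and add the literals that fix this value.
Whether a given gate is wrong depends on constantly many variables, and so does $P_k$.
Hence $G_k$, $P_k$ and $P_kG_k$ are sums of polynomially many conjunctions as well.

The $k$-th bracket of \eqref{eq:chi} thus counts the violated clauses of a list of polynomial length.
We drop empty clauses, put the others into layer $\lambda_k$, and repeat each $\omega_k/g_{\lambda_k}$ times.
By \eqref{eq:omega} this is a polynomially bounded integer.
A variable of level $k$ occurs only in the summands $k-1$, $k$ and $k+1$.
Since $\lambda_{k+1}=\lambda_{k-1}+1$, we can give it the layer $\lambda_{k-1}$ if $k\geq1$, and the layer $1$ if $k=0$.
\end{proof}

\subsection{$(\Phi,\Psi)$ is a Tight PLS-reduction}

\begin{lemma}\label{lem:localopt}
In a local optimum of $\Phi(B,w)$, no level is pending and no update applies to the represented state.
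\end{lemma}

\begin{proof}
Suppose that level $k$ is pending.
Flipping $a_k'$ affects only the $k$-th summand of \eqref{eq:chi} and keeps $e_k$.
It removes the last two terms, which are at least $2\Gamma$, and it raises $G_k$ by at most $\Gamma$.
This would be an improvement, so no level is pending.

Consequently, the output gates of each level $k$ are the bits of its inactive copy, and flipping a gate variable of level $k$ affects no term of \eqref{eq:chi} other than $G_k$.
Flipping a wrong gate corrects it.
This can only spoil the gate it feeds, which has smaller multiplicity.
Hence $G_k=0$ for all $k$.

Finally, suppose that an update applies to level $k$.
By \eqref{eq:gates}, flipping $a_k$ performs this update.
By Lemma~\ref{lem:counter}(i), it lowers $HE$ by at least $H\delta\omega_k=10\Gamma\omega_k$.
It keeps $G_k=0$ and makes only level $k$ pending.
By \eqref{eq:carry}, the remaining terms rise by at most $2\Gamma\omega_k+\Gamma(\omega_{k-1}+\omega_{k+1})\leq8\Gamma\omega_k$.
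So the flip is improving, a contradiction.
\end{proof}

Call an assignment \emph{safe} if $P_kG_k=0$ for all $k$.
Let $\cR$ be the set of safe assignments that represent a good state.

\begin{lemma}\label{lem:closed}
An improving flip from an assignment in $\cR$ leads to a safe assignment, and it either keeps the represented state or performs an update.
\end{lemma}

\begin{proof}
Let the flipped variable belong to level $k$.
Only the summands $k-1$, $k$ and $k+1$ change, and before the flip their sum is at most $Z(\omega_{k-1}+\omega_k+\omega_{k+1})$.
By \eqref{eq:carry}, this is at most $31Z\omega_j$ for each of these indices $j$.
If $P_jG_j>0$ after the flip, then the $j$-th summand alone is at least $32Z\omega_j$.
So the new assignment is safe.

Since both assignments are safe, $\chi-HE$ changes by at most
\[ \Gamma(\omega_{k-1}+\omega_k+\omega_{k+1})+2\Gamma\omega_k\leq9\Gamma\omega_k<H\delta\omega_k\ . \]
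The states $y$ before and $y'$ after the flip therefore satisfy $E(y')<E(y)+\delta\omega_k$.

Assume $y'\neq y$.
By Lemma~\ref{lem:counter}(iv), the flipped variable is not a bit of the active copy, so it is $a_k$.
If level $k$ is pending before the flip, then $G_k=0$, and by \eqref{eq:gates} the state $y$ results from $y'$ by an update of level $k$.
Lemma~\ref{lem:counter}(i) then gives $E(y')\geq E(y)+\delta\omega_k$, a contradiction.
Hence level $k$ is pending after the flip.
Again $G_k=0$, and now \eqref{eq:gates} says that $y'$ results from $y$ by an update.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lsat}]
By Lemmas~\ref{lem:localopt} and~\ref{lem:counter}(ii), every local optimum lies in $\cR$ and is mapped to a local optimum of $(B,w)$.
Given $T$, switch on both copies of every level $k$, fill them with $\rec_k(T,0)$, and set all other variables to $0$.
This assignment lies in $\cR$ and is mapped to $T$, which proves (T2).
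Property (T3) follows from Lemmas~\ref{lem:closed} and~\ref{lem:counter}(iii).
\end{proof}

\section{$K$-Means and Uniform Opening Costs}

The opening costs in Proposition~\ref{prop:hard} grow with the layer, whereas \cite{brauer17b} uses a single opening cost or a fixed number of centers.
We show that this difference is necessary.

\begin{proposition}\label{prop:greedy}
From any initial solution, greedy single-swap stops after $O(2^bn^9\log n)$ steps on
\begin{enumerate}
\item[(a)] unweighted DKM instances of any dimension whose squared distances have $b$ significant bits, and
\item[(b)] unweighted MUFL instances with a uniform opening cost whose client--facility distances have $b$ significant bits.
\end{enumerate}
\end{proposition}

The reason is that a large improvement is available whenever two open facilities are close.
In all other solutions the small distances contribute only a linear term, so that Lemma~\ref{lem:steps} applies.

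\begin{proof}
For $\theta>0$ let $g(\theta)$ be the least power of two that exceeds $\theta2^{-b}$.
Every number larger than $\theta$ with $b$ significant bits is an integer multiple of $g(\theta)$.

\medskip\noindent\emph{Part (a).}
A solution of cost $0$ is optimal.
We group the other visited solutions into \emph{phases}, where a phase consists of those with $A<\pkm(O)\leq2A$ for one power of two $A$.
The cost lies between $\max_c d(c,O)$ and $n\max_c d(c,O)$, and this maximum takes at most $n^2$ values.
So there are $O(n^2\log n)$ phases.

Fix a phase and put $\tau=A/(64n^3)$.
Call $O$ \emph{crowded} if it contains distinct centers $o,o'$ with $d(o,o')\leq\tau$.
Closing $o$ and serving its points from $o'$ then raises the cost by at most
\[ \sum_{c\in C}\Bigl(2\sqrt{\tau\,d(c,O)}+\tau\Bigr)\leq2\sqrt{2nA\tau}+n\tau<\frac{A}{2n}\ , \]
by the triangle and Cauchy--Schwarz inequalities.
Some point $p$ has $d(p,O)>A/n$, and opening it saves more than $A/n$.
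Thus the greedy step from a crowded solution gains more than $A/(2n)$, and the phase contains at most $2n$ crowded solutions.

If $O$ is not crowded, then every point $c$ has at most one center $o\in O$ with $d(c,o)\leq\tau/4$.
Therefore
\[ \pkm(O)=\sum_{o\in O}\rho(o)+g(\tau/4)\cdot h\ ,\qquad\text{where}\quad\rho(o)=\sum_{c:\,d(c,o)\leq\tau/4}d(c,o) \]
and $h$ is an integer with $0\leq h\leq2A/g(\tau/4)<512\cdot2^bn^3$.
By Lemma~\ref{lem:steps}, a run of consecutive solutions of the phase that are not crowded has length $O(2^bn^6)$.
There are at most $2n+1$ such runs per phase, and the bound follows.

\medskip\noindent\emph{Part (b).}
Let $f$ be the opening cost.
This time we define the phases by the reduced cost
\[ \pfl(O)-\sum_{c\in C}d(c,F)=f\abs{O}+\sum_{c\in C}\bigl(d(c,O)-d(c,F)\bigr)\ . \]
It is a sum of at most $2n$ nonnegative terms from a fixed set of at most $n^2+1$ numbers, so there are again $O(n^2\log n)$ phases.
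Fix a phase with reduced costs in $(A,2A]$.

Suppose first that $f\leq A/(4n)$.
Then in every solution of the phase some client has $d(c,O)-d(c,F)>3A/(4n)$.
Opening its nearest facility gains more than $A/(2n)$, so the phase contains at most $2n$ solutions.

Now suppose that $f>A/(4n)$.
Put $\tau=f/(2n)$, and call $O$ crowded if two open facilities have distance at most $\tau$.
Closing one of them gains at least $f-n\tau>A/(8n)$, so the phase contains at most $8n$ crowded solutions.
Every other solution satisfies
\[ \pfl(O)=\sum_{o\in O}\rho(o)+g(\tau/2)\cdot h\ ,\qquad\text{where}\quad\rho(o)=f+\sum_{c:\,d(c,o)\leq\tau/2}d(c,o)\leq2f \]
and $h$ is an integer.
During the phase, $\pfl$ varies by less than $A<4nf$, and the linear part lies in $[0,2nf]$.
Hence $h$ varies by at most $6nf/g(\tau/2)<24\cdot2^bn^2$.
Lemma~\ref{lem:steps} finishes the proof as in part (a).
\end{proof}

\begin{corollary}
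On the instances of Proposition~\ref{prop:greedy} with $b=O(\log n)$, neither \KMS nor \MUFLS is tightly PLS-complete.
They are not PLS-complete either, unless every PLS problem can be solved in polynomial time.
\end{corollary}

\begin{proof}
Greedy single-swap takes polynomially many steps from every solution.
This gives the second claim and, with Theorem~\ref{thm:sy}, the first.
\end{proof}

\section{Open Problems}

For distances that are powers of a fixed rational base, Theorem~\ref{thm:main} determines exactly when unweighted \MUFLS is tightly PLS-complete.
Above the threshold, however, our short sequences rely on a particular order of the steps.
We do not know whether greedy single-swap is polynomial there if the opening costs are not uniform.
We also leave open the sequences of distances that satisfy $s_{m+1}\leq s_m+s_{m-1}$ for some indices and violate it for others.
Finally, our hard instances are general metrics, and it would be interesting to know whether a constant number of significant bits suffices for hardness in Euclidean space.

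\begin{thebibliography}{MMRS24}

\bibitem[AD94]{alur94}
R.~Alur and D.~L. Dill.
A theory of timed automata.
\emph{Theoretical Computer Science}, 126(2):183--235, 1994.

\bibitem[AGK$^+$04]{arya04}
V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala, and V.~Pandit.
Local search heuristics for $k$-median and facility location problems.
\emph{SIAM Journal on Computing}, 33(3):544--562, 2004.

\bibitem[BK94]{buss94}
S.~R. Buss and J.~Kraj\'{\i}\v{c}ek.
An application of Boolean complexity to separation problems in bounded arithmetic.
\emph{Proceedings of the London Mathematical Society}, 69:1--21, 1994.

\bibitem[Bra17a]{brauer17a}
S.~Brauer.
Complexity of single-swap heuristics for metric facility location and related problems.
In \emph{CIAC 2017}, LNCS 10236, pages 116--127, 2017. arXiv:1612.01752.

\bibitem[Bra17b]{brauer17b}
S.~Brauer.
A technical report on PLS-completeness of single-swap for unweighted metric facility location and $K$-means.
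arXiv:1704.05641, 2017.

\bibitem[CK77]{clancy77}
M.~J. Clancy and D.~E. Knuth.
A programming and problem-solving seminar.
Technical Report STAN-CS-77-606, Stanford University, 1977.

\bibitem[GHKM26]{ganian26}
R.~Ganian, H.~P. Hoang, C.~Komusiewicz, and N.~Morawietz.
A parameterized-complexity framework for finding local optima.
arXiv:2601.00560, 2026.

\bibitem[JPY88]{johnson88}
D.~S. Johnson, C.~H. Papadimitriou, and M.~Yannakakis.
How easy is local search?
\emph{Journal of Computer and System Sciences}, 37:79--100, 1988.

\bibitem[KMN$^+$04]{kanungo04}
T.~Kanungo, D.~M. Mount, N.~S. Netanyahu, C.~D. Piatko, R.~Silverman, and A.~Y. Wu.
A local search approximation algorithm for $k$-means clustering.
\emph{Computational Geometry}, 28:89--112, 2004.

\bibitem[Kre90]{krentel90}
M.~W. Krentel.
On finding and verifying locally optimal solutions.
\emph{SIAM Journal on Computing}, 19(4):742--749, 1990.

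\bibitem[MMRS24]{manthey24}
B.~Manthey, N.~Morawietz, J.~van Rhijn, and F.~Sommer.
Complexity of local search for Euclidean clustering problems.
In \emph{ISAAC 2024}, LIPIcs 322, pages 48:1--48:16, 2024.

\bibitem[ST25]{scheder25}
D.~Scheder and J.~Tantow.
Lexicographic PLS-complete problems: Max-$k$-SAT, Abelian permutation orbit minimization, and approximate pure Nash equilibria.
arXiv:2510.15712, 2025.

\bibitem[SY91]{schaeffer91}
A.~A. Sch\"affer and M.~Yannakakis.
Simple local search problems that are hard to solve.
\emph{SIAM Journal on Computing}, 20(1):56--87, 1991.

\bibitem[Vol99]{vollmer99}
H.~Vollmer.
\emph{Introduction to Circuit Complexity}.
Springer, 1999.

\end{thebibliography}

\end{document}
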